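# On the Hidden Layer Dependence of the Spectral Bias of Shallow ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral bias of a shallow network with fixed inner weights is governed by the eigenvalues of its mass matrix. For ReLU$^k$ networks on a bounded domain in dimension $d\ge2$, their order is known when the neurons are quasi-uniform and their hyperplanes cut well into the domain. We remove both restrictions on smooth, strongly convex domains. First, for an arbitrary hidden layer, we bound the number of large and of small eigenvalues from both sides by explicit geometric counts. Second, we determine every eigenvalue up to constants for a uniform grid of directions and biases, and for independent random neurons. For ReLU networks of width $n$, the two condition numbers have order $n^{3/2+4/d}$ and $n^{(d+7)/2}$, whereas the interior theory gives $n^{1+3/d}$. For random neurons in one dimension the order is $n^6$.

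## 1 Introduction

Gradient descent tends to fit the low frequencies of a target before the high ones [10]. Hong, Siegel, Tan and Xu [5] traced this behavior to the mass matrix of the hidden layer. Their main theorem concerns $n$ ReLU neurons with equally spaced breakpoints on an interval. With eigenvalues in decreasing order, it gives $\lambda_j\asymp nj^{-4}$. The strongest extension to Euclidean domains that we know is due to Liu, Mao and Xu [7]. It gives $\lambda_j\asymp nj^{-1-(2k+1)/d}$ for quasi-uniform ReLU$^k$ neurons that are multiplied by a cutoff and whose hyperplanes meet a fixed interior set.

Two basic hidden layers fall outside this theory. A grid whose biases run up to the boundary, as in [5], contains hyperplanes that are almost tangent to the domain. A random layer contains such hyperplanes too, and it is not quasi-uniform. We show that these features change the exponents.

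**Contributions**

1. We find the order of every eigenvalue for the uniform grid in every dimension (Theorem 1). A boundary layer, absent in one dimension, controls the condition number.
2. We do the same for independent random neurons, simultaneously for all indices and without logarithmic losses (Theorem 2).
3. We derive both results from estimates for arbitrary hidden layers. Small eigenvalues are counted through nearest-neighbor distances (Theorem 3). The number of large eigenvalues is comparable to a packing number, with no assumption on the positions or lengths of the inner weights (Theorem 4).

## 2 Related Work

In one dimension, Cai, Doktorova, Falgout and Herrera [3] bound the ReLU condition number by $O(nh_{\min}^{-3})$, where $h_{\min}$ is the smallest gap. For random breakpoints this is of order $n^7$. Zhang, Zhao, Zhong and Zhou [12] prove a lower bound of order $n^3$, up to a logarithm, in the random case. They also obtain the decay $j^{-1-3/d}$ for the infinite-width operator on the ball.

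At finite width in higher dimensions, the sphere is treated in [6] and bounded domains in [7]. Both papers measure a layer by its fill distance and separation distance, and obtain sharp orders when the two are comparable. They also cover stiffness matrices, which we do not consider. Related estimates for Gaussian inputs appear in [8].

Several of our tools have earlier sources. Localization estimates for Gram matrices are central to [6, 7], and our test functions are localized versions of the ridgelets of Candès [4]. Counting eigenvalues through partitions adapted to a measure goes back to Birman and Solomyak [1]. Two-sided counts for elliptic operators with measure potentials, based on Otelbaev's function, are given in [9]. In such elliptic problems one can use test functions supported in a single ball. Here the balls lie in parameter space, while a test function lives in the input domain and interacts with neurons of every direction.

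## 3 Spectral Bias and the Hidden Layer

### 3.1 Notion of Distance

Fix integers $d,k\ge1$ and let $\sigma(t)=\max(0,t)^k$. Let $\Omega\subset\mathbb R^d$ be bounded, open and convex, with $C^2$ boundary of positive curvature. For $d=1$ it is an interval. Write $x(\omega)$ for the boundary point with outer normal $\omega\in S^{d-1}$. Every hyperplane meeting $\Omega$ is the zero set of a function
$$\ell(x)=\omega\cdot(x-z),\qquad z=\tfrac{1+b}2\,x(\omega)+\tfrac{1-b}2\,x(-\omega),\qquad -1<b<1 .$$
On the unit ball, $\ell(x)=\omega\cdot x-b$. Put
$$\theta=(\omega,\arcsin b)\in\mathbb R^{d+1},\qquad u=u(\theta)=\sqrt{1-b^2}.$$
The points $\pm\theta$ describe the two orientations of one hyperplane, and $u$ is small when that hyperplane is almost tangent. Let $X$ be the set of these hyperplanes. We define a distance on $X$ and an energy at scale $r$ by
$$\rho(\theta,\theta')=\min_\pm|\theta\pm\theta'|,\qquad E(\theta,r)=u(\theta)^{d+2k}\,r^{2k+1}.$$

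### 3.2 Spectral Bias

A hidden layer consists of parameters $\theta_1,\dots,\theta_n$, with arbitrary orientations, and masses $\mu_i>0$. The network and its mass matrix are
$$Ta=\sum_{i=1}^n a_i\sqrt{\mu_i}\,\sigma(\ell_i)\in L^2(\Omega),\qquad M=T^*T.$$
By homogeneity, an inner weight $w_i$ of any length corresponds to $\mu_i=|w_i|^{2k}$.

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $M$. Gradient descent on $\frac12\|Ta-f\|^2$ with step $1/\lambda_1$ multiplies the $j$-th error component by $1-\lambda_j/\lambda_1$ at each step [5]. The condition number $\kappa=\lambda_1/\lambda_n$ therefore measures the total strength of the bias.

## 4 Spectral Analysis of the Mass Matrix

### 4.1 Preliminaries

We write
$$\alpha=1+\frac{2k+1}d,\qquad D=\binom{d+k}k,$$
$$\mathcal N^+(\tau)=\#\{j:\lambda_j\ge\tau\},\qquad \mathcal N^-(\tau)=\#\{j:\lambda_j\le\tau\}.$$
The constants $c,C>0$, and those implied by $\lesssim$ and $\asymp$, depend only on $d,k,\Omega$ unless we say otherwise. In Theorems 1–3 all masses equal one. The proofs are in the appendix.

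### 4.2 Spectral Bias for Grid and Random Layers

Let $1/h$ be a positive integer. Choose a maximal set of directions with $\min_\pm|\omega\pm\omega'|\ge h$, and combine each direction with every $b\in h\mathbb Z\cap(-1,1)$. We call this the *uniform grid*. Its width is $n\asymp h^{-d}$.

**Theorem 1.** *For the uniform grid with $d\ge2$,*
$$\lambda_j\asymp nj^{-\alpha}\Big(\frac{n-j}n+n^{-1/d}\Big)^{k+d/2}\quad(1\le j\le n),\qquad \kappa\asymp n^{\frac32+\frac{3k+1}d}.$$
*For $d=1$ we have $\lambda_j\asymp nj^{-2k-2}$.*

**Theorem 2.** *Let $(\omega_i,b_i)$ be independent, with a common density bounded above and below by positive constants on $S^{d-1}\times(-1,1)$. Fix $p<1$ and write $s_j=(n+1-j)/n$. With probability at least $p$, the following holds for all $1\le j\le n$, with constants depending also on $p$ and the density bounds.*

*If $d\ge2$, then*
$$\lambda_j\asymp nj^{-\alpha}\,s_j^{\alpha(d-1)/2}\,\min\big(1,\,ns_j^{(d+1)/2}\big)^{\alpha-1},\qquad \kappa\asymp n^{2k+\frac{d+3}2}.$$
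*If $d=k=1$, then $\lambda_j\asymp nj^{-4}s_j^2$ and $\kappa\asymp n^6$.*

### 4.3 Spectral Bias for Arbitrary Layers

Let $\delta_{i,q}$ be the smaller of $u_i$ and the distance from $\theta_i$ to its $q$-th nearest other neuron. If that neuron does not exist, put $\delta_{i,q}=u_i$. Fix $\gamma\in(2,2k+1)$ and set
$$\underline E_i=u_i^{d+2k}\,\delta_{i,1}^{\gamma}\,\delta_{i,2}^{2k+1-\gamma},\qquad \overline E_i=u_i^{d+2k}\,\delta_{i,D}^{2k+1}.$$
When $d=k=1$, we instead take $\gamma=2$ and $\underline E_i=\overline E_i=u_i^3\delta_{i,1}^2\delta_{i,2}$. Let $\underline Y(\tau)$ count the indices with $\underline E_i\le\tau$, and let $\overline Y(\tau)$ count those with $\overline E_i\le\tau$.

**Theorem 3.** *For every layer with distinct hyperplanes and every $\tau>0$,*
$$c\,\overline Y(c\tau)-D\ \le\ \mathcal N^-(\tau)\ \le\ \underline Y(C\tau),$$
*where $C$ depends also on $\gamma$.*

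Now allow arbitrary masses and repeated hyperplanes, and let $\mu=\sum_i\mu_i\delta_{\theta_i}$. A closed ball $B(\theta,r)\subset X$ is *$\tau$-heavy* if
$$0<r\le u(\theta)/2\quad\text{and}\quad\mu(B(\theta,r))\,E(\theta,r)\ge\tau .$$
Two balls are *separated* if the distance between their centers is at least twice the sum of their radii. Let $P(\tau)$ be the largest number of pairwise separated $\tau$-heavy balls.

**Theorem 4.** *For every hidden layer and every $\tau>0$,*
$$c\,P(C\tau)-1\ \le\ \mathcal N^+(\tau)\ \le\ C\,P(c\tau)+D.$$

### 4.4 Discussion

The case $d=k=1$ of Theorem 1 is the law found in [5]. For ReLU networks, the condition numbers compare as follows.

| Hidden layer | $d=1$ | $d\ge2$ |
|---|---|---|
| Quasi-uniform, interior hyperplanes [7] | $n^4$ | $n^{1+3/d}$ |
| Uniform grid | $n^4$ [5] | $n^{3/2+4/d}$ |
| Independent random neurons | $n^6$ | $n^{(d+7)/2}$ |

For random layers, the slowest modes come from close pairs when $d=1$ and from almost tangent hyperplanes when $d\ge2$. In the latter case the exponent grows with the dimension.

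Theorems 3 and 4 also hold on any bounded open set, provided the hyperplanes meet a fixed compact subset $K$. Choose $z\in K$ on each hyperplane, and take $\theta=(\omega,\omega\cdot z)$ and $u\equiv1$. Lemma 1 below is then immediate, and the two proofs use nothing else about $\Omega$. For quasi-uniform layers this recovers the $L^2$ eigenvalue law of [7].

The general theorems have two limitations. They locate an index only up to a constant factor. Also, unless $d=k=1$, the two sides of Theorem 3 need not match when $\delta_{i,1}\ll\delta_{i,D}$. Neither limitation causes a loss in Theorems 1 and 2.

## 5 Conclusion

The spectral bias of a shallow ReLU$^k$ network depends on the local arrangement of its hyperplanes and on how deeply they cut the domain. We have quantified this dependence for arbitrary layers, and determined the whole spectrum for grid and random layers. Boundary layers at corners and the training of the inner weights remain to be studied.

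## A Appendix

### A.1 Geometry of the hyperplanes

The function $u$ is 1-Lipschitz on $X$. For $A\ge1$, a ball of radius $Ar$ is covered by $O(A^d)$ balls of radius $r$.

Let $\mathcal P_k$ be the $D$-dimensional space of polynomials of degree at most $k$. We have $\sigma(-\ell)=(-1)^k(\ell^k-\sigma(\ell))$. Reorienting any set of neurons therefore changes $T$ only by column signs and an operator with range in $\mathcal P_k$. It changes $\mathcal N^\pm$ by at most $D$.

Call $\theta'$ *aligned* with $\theta$ if $|\theta-\theta'|=\rho(\theta,\theta')$. We write $v^\perp$ for the component of $v$ orthogonal to $\omega$.

**Lemma 1.** *Let $\theta,\theta'\in X$ and $\rho=\rho(\theta,\theta')$.*

*(a) The set $\{x:|\ell(x)|\le cu^2,\ |x-z|\le cu\}$ lies in $\Omega$.*

*(b) For one orientation of $\theta$, called outward, $\ell(x)\le Cu^2-c|x-z|^2$ on $\Omega$.*

*(c) We have $\Delta(\theta,\theta'):=|\ell'(z)|+u|\omega'^\perp|\gtrsim u\rho$. If $\theta'$ is aligned with $\theta$ and $\rho\le u$, then $|\ell'(x)-\ell(x)|\lesssim\rho(u+|x-z|)$.*

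*(d) Every hyperplane $\theta'$ through $z$ belongs to $X$ and has $u'\gtrsim u$.*

*Proof.* The map $x(\omega)$ is Lipschitz. By Blaschke's rolling theorem, $\Omega$ lies between two balls of fixed radii tangent at $x(\omega)$. Take $b\ge0$. Then $|z-x(\omega)|$ and $\omega\cdot(x(\omega)-z)$ both have order $u^2$. The outer ball gives (b), and the inner ball gives (a) for small $u$. For the remaining values of $u$, the point $z$ stays in a compact subset of $\Omega$, and (a) follows again. By (a), $\Omega$ contains a ball of radius $cu^2$ about $z$, which gives (d).

For (c), put $\xi=|\omega-\omega'|$ and $\beta=|\arcsin b-\arcsin b'|$. Then $|b-b'|\asymp\beta(u+\beta)$. Moreover,
$$0\le\omega'\cdot(x(\omega')-x(\omega))\le(\omega'-\omega)\cdot(x(\omega')-x(\omega))\lesssim\xi^2,$$
and likewise for $-\omega,-\omega'$. Hence
$$\ell'(z)=\tfrac12(b-b')\,\omega'\cdot\big(x(\omega')-x(-\omega')\big)+O(\xi^2).$$
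This gives the second assertion. For the first, orient $\theta'$ so that $\omega\cdot\omega'\ge0$. Then $\Delta\gtrsim u\xi$. If $\beta\ge C\xi$ with $C$ large, the formula also gives $\Delta\gtrsim u\beta$. Since $\rho\le\xi+\beta$, the claim follows. ∎

Let $\theta$ be outward, and let $\theta'$ be aligned with it, with $\rho\le u$. Parts (b) and (c) give
$$\max(\ell,\ell')\le Cu^2-c|x-z|^2\quad\text{on }\Omega.\tag{1}$$
In particular, $|z'-z|\lesssim u$. At points of $\Omega$ where $\ell$ and $\ell'$ have different signs, we have $|x-z|\lesssim u$ and $|\ell|+|\ell'|\lesssim u\rho$. Therefore, in $L^2(\Omega)$,
$$\|\sigma(\ell')-\ell'^k\mathbf 1_{\{\ell>0\}}\|^2\lesssim E(\theta,\rho),\qquad\|\sigma(\ell)\|^2\lesssim E(\theta,u).\tag{2}$$

### A.2 Ridge packets

Fix an integer $N>k+2d$, to be enlarged in A.3. For $0<r\le u(\theta)$, the *coordinates at $(\theta,r)$* are defined by
$$x=z+ur\,y_1\omega+uy',\qquad y=(y_1,y')\in\mathbb R\times\omega^\perp.$$
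A *packet at $(\theta,r)$* is a function $g(x)=(u^dr)^{-1/2}G(y)$, where $G$ belongs to a fixed bounded subset of $C_c^\infty(\mathbb R^d)$ and
$$\int G(y_1,y')\,y_1^q\,dy_1=0\qquad\text{for all }y'\text{ and }0\le q<N.$$
The bounded subset will always be independent of the layer. Packets need not be supported in $\Omega$. For $d=1$ the variable $y'$ is absent.

Let $R_\eta g(t)$ be the integral of $g$ over $\{\eta\cdot x=t\}$, where $\eta\in S^{d-1}$.

**Lemma 2.** *Let $g$ be a packet at $(\theta,r)$. Put $A=|(\eta\cdot\omega,\eta^\perp/r)|\ge1$ and $L=Aur$. Then*
$$R_\eta g(t)=(u^dr)^{1/2}A^{-N}L^{-1}H^{(N)}\Big(\frac{t-\eta\cdot z}L\Big),\tag{3}$$
*with $H$ in a bounded subset of $C_c^\infty(\mathbb R)$. For every $\theta'\in X$,*
$$\Big|\int_{\mathbb R^d}g\,\sigma(\ell')\Big|\lesssim E(\theta,r)^{1/2}\big(1+\rho(\theta,\theta')/r\big)^{k-N}.\tag{4}$$
*If $d=1$, this integral vanishes when $\rho(\theta,\theta')>Cr$.*

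*Proof.* We have $\eta\cdot(x-z)=L\,v\cdot y$ for a unit vector $v$ with $|v_1|\le1/A$. The moment conditions give $G=\partial_1^N\Psi$, with $\Psi$ in a bounded subset of $C_c^\infty$. Thus $R_vG=v_1^N(R_v\Psi)^{(N)}$, which is (3).

Take $\eta=\omega'$ and integrate (3) against the neuron. Since $N>k$, the result vanishes unless $|\ell'(z)|\lesssim L$. In that case it is $O(E(\theta,r)^{1/2}A^{k-N})$. Also $\Delta(\theta,\theta')\lesssim Aur$, so $\rho\lesssim Ar$ by Lemma 1(c). This proves (4). For $d=1$ we have $A=1$. ∎

**Lemma 3.** *Let $g_i$ be finitely many packets at $(\theta_i,r_i)$, and let $w_i\ge0$. Suppose that for every ball $B$, of any radius $r$,*
$$\sum\{w_i:\theta_i\in B,\ r/2<r_i\le r\}\le W.$$
*Then $\|\sum_i a_i\sqrt{w_i}\,g_i\|_{L^2(\mathbb R^d)}^2\lesssim W|a|^2$.*

*Proof.* Plancherel's theorem in polar coordinates gives
$$\|f\|^2=c_d\int_{S^{d-1}}\|R_\eta f\|_*^2\,d\eta,$$
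where $\|\cdot\|_*$ is the norm of $\dot H^{(d-1)/2}(\mathbb R)$. Fix $\eta$ and a dyadic $A\ge1$. Let $I(\eta,A)$ contain the indices with $A\le A_i<2A$ in (3). With $t_i=\eta\cdot z_i$,
$$R_\eta g_i=A_i^{-N-d/2}r_i^{-(d-1)/2}v_i,\qquad v_i(t)=L_i^{(d-2)/2}H_i^{(N)}\Big(\frac{t-t_i}{L_i}\Big).$$
The function $|\partial|^{d-1}H_i^{(2N)}$ is $O((1+|t|)^{-2})$, because its Fourier transform has two integrable derivatives. Integrating by parts $N$ times, we obtain for $L_l\le L_i$
$$|\langle v_i,v_l\rangle_*|\lesssim(L_l/L_i)^{N}\big(1+|t_i-t_l|/L_i\big)^{-2}.\tag{5}$$

Suppose $i,l\in I(\eta,A)$ satisfy $L_i\asymp L_l$ and $|t_i-t_l|\lesssim L_i$. Let $\theta'$ be the hyperplane through $z_l$ with normal $\eta$. Lemma 1(c) gives $\rho(\theta_i,\theta')\lesssim Ar_i$ and $\rho(\theta_l,\theta')\lesssim Ar_l$. Lemma 1(d) then gives $u_l\lesssim u'\lesssim Au_i$. By symmetry $u_i\lesssim Au_l$. Since $u_ir_i\asymp u_lr_l$, it follows that
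$$r_i/A\lesssim r_l\lesssim Ar_i,\qquad\rho(\theta_i,\theta_l)\lesssim A^2r_i.$$
Covering this region at each dyadic scale shows that these indices $l$ have total weight $O(A^{3d}W)$.

Summing (5) over dyadic lengths and intervals now gives $\sum_{l\in I(\eta,A)} w_l|\langle v_i,v_l\rangle_*|\lesssim A^{3d}W$. The set of $\eta$ with $i\in I(\eta,A)$ has measure $O((Ar_i)^{d-1})$. Schur's test therefore yields
$$\int\Big\|\sum_{i\in I(\eta,A)}a_i\sqrt{w_i}\,R_\eta g_i\Big\|_*^2d\eta\lesssim A^{3d-2N-1}W|a|^2.$$
Take square roots and sum over $A$. ∎

**Lemma 4.** *Let $\theta_1,\dots,\theta_q$ be hyperplanes different from $\theta$, with $0\le q\le D$, and let $0<r\le u(\theta)$. There is a function $\varphi$, supported in $\Omega$, with $\langle\varphi,\sigma(\ell)\rangle=1$ and $\langle\varphi,\sigma(\ell_l)\rangle=0$ for all $l$. It equals*
$$E(\theta,r)^{-1/2}\prod_{l}\big(1+r/\rho(\theta,\theta_l)\big)$$
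*times a packet at $(\theta,r)$.*

*Proof.* In the coordinates at $(\theta,r)$, put $Q_l=\ell_l/\Delta(\theta,\theta_l)$. The affine function $Q_l(0,y')$ has coefficient norm of order one. By Lemma 1(c), $|\partial_1Q_l|\lesssim r/\rho(\theta,\theta_l)$.

Choose a smooth $\phi$ with $\phi(0)=1$ and $N+D$ vanishing moments, and a nonzero bump function $\chi\ge0$. Take their supports small enough for Lemma 1(a). Set
$$\Phi(y)=\phi(y_1)\chi(y')\prod_lQ_l(y)Q_l(0,y'),\qquad G=\partial_1^{k+1}\Phi.$$
Then $G$ has the required moments. Since $\Phi$ vanishes on each hyperplane $\theta_l$, integration by parts in $y_1$ gives $\int G\sigma(Q_l)=0$. It also gives
$$\Big|\int G\,\sigma(y_1)\,dy\Big|=k!\int\chi\prod_lQ_l(0,y')^2\,dy'\ge c,$$
where the last bound follows by compactness. Normalizing $G$ completes the proof. ∎

### A.3 Proof of Theorem 3

**Upper bound.** Deleting neurons can only increase the numbers $\underline E_i$ of those that remain. By Cauchy interlacing, it suffices to prove $M\succeq c\tau I$ when $\underline E_i\ge\tau$ for all $i$.

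Define $\bar r_i$ by $E(\theta_i,\bar r_i)=\tau$. For a small $\varepsilon>0$, put
$$K_i=\max(1,\bar r_i/\delta_{i,1}),\qquad e=\frac2{2k-1},\qquad e'=\frac\gamma{2k+1-\gamma},\qquad r_i=\varepsilon\bar r_iK_i^e.$$
The hypothesis gives $\delta_{i,2}\ge\bar r_iK_i^{e'}$. Since $e'\ge e$, we have $\bar r_i\le\delta_{i,2}\le u_i$ and $r_i\le\varepsilon\delta_{i,2}$.

Let $\varphi_i$ be the function from Lemma 4 at $(\theta_i,r_i)$ that annihilates the nearest neighbor of neuron $i$, if there is one. Because $e(k+\frac12)=1+e$, it is a packet multiplied by
$$K_i^{1+e}E(\theta_i,r_i)^{-1/2}=\varepsilon^{-k-1/2}\tau^{-1/2}.$$
A set of diameter $r/2$ contains at most two neurons with $r_i>r/2$. Lemma 3 therefore gives
$$\Big\|\sum_ia_i\varphi_i\Big\|\lesssim\varepsilon^{-k-1/2}\tau^{-1/2}|a|.\tag{6}$$

We next estimate the matrix $\Gamma_{il}=\langle\varphi_i,\sigma(\ell_l)\rangle$. Write $t_{il}=\rho(\theta_i,\theta_l)/\bar r_i$. If $l$ is neither $i$ nor its nearest neighbor, then $t_{il}\ge K_i^{e'}\ge1$. For $d=1$ and small $\varepsilon$, Lemma 2 gives $\Gamma=I$. For $d\ge2$ we have $e'>e$, and (4) gives
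$$|\Gamma_{il}|\lesssim K_i^{1+e}(\varepsilon K_i^e/t_{il})^{N-k}\lesssim\varepsilon(1+t_{il})^{-N'}.$$
Here $N'$ can be made arbitrarily large by the choice of $N$.

The radius $\bar r_i$ is proportional to $u_i^{-\nu}$, where $\nu=(d+2k)/(2k+1)$. Since $u_l\le u_i(1+t_{il})$, we obtain
$$\delta_{l,2}\ge\bar r_l\ge\bar r_i(1+t_{il})^{-\nu}.$$
Consequently,
$$\#\{l:t_{il}\le t\}\lesssim(1+t)^{d(1+\nu)},\qquad 1+t_{li}\le(1+t_{il})^{1+\nu}.$$
If $N'>d(1+\nu)^2$, all absolute row and column sums of $\Gamma-I$ are therefore $O(\varepsilon)$. Fix $\varepsilon$ so that $\|\Gamma-I\|\le\frac12$. Then (6) gives $\frac12|a|\le|\Gamma a|\lesssim\tau^{-1/2}\|Ta\|$, as required.

**Lower bound.** Let $S_i$ consist of $i$ and its $D$ nearest neighbors, or of all neurons if there are fewer. Each index $l$ lies in $O(1)$ of these sets, by Stone's cone argument [11]. Indeed, align all neurons with $\theta_l$, and cover $\mathbb R^{d+1}$ by finitely many cones with apex $\theta_l$ and angular diameter less than $\pi/3$. Among the neurons $i\ne l$ in one cone with $l\in S_i$, take the farthest from $\theta_l$. It is strictly closer to each of the others than to $\theta_l$, so there are at most $D$ of them.

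We claim that there is a unit vector $v_i$, supported on $S_i$, with
$$\operatorname{dist}(Tv_i,\mathcal P_k)^2\lesssim\overline E_i.$$
Working modulo $\mathcal P_k$, we may take $\theta_i$ outward and its neighbors aligned with it. If $\delta_{i,D}<u_i$, choose a linear relation among the $D+1$ polynomials $\ell_l^k$, $l\in S_i$, and apply the first estimate in (2). Otherwise use neuron $i$ alone and the second estimate.

For $d=k=1$ the smaller value of $\overline E_i$ requires three cases.

- If $\delta_{i,2}<u_i$, use the hat function of height one on the three breakpoints. Its squared norm is $O(u_i\delta_{i,2})$, and its coefficient norm is at least $c/(u_i\delta_{i,1})$.
- If $\delta_{i,1}<u_i=\delta_{i,2}$, use the difference of the two nearest neurons in $S_i$, namely $i$ and its nearest neighbor. It is $O(u_i\delta_{i,1})$ and is supported on a set of length $O(u_i^2)$.
- If $\delta_{i,1}=u_i$, use neuron $i$ alone.

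Among the indices with $\overline E_i\le\tau$, choose $m\ge c\overline Y(\tau)$ with disjoint sets $S_i$. On the span of their vectors, the form $\operatorname{dist}(Ta,\mathcal P_k)^2$ has trace $O(m\tau)$. It is therefore $O(\tau|a|^2)$ on a subspace of dimension at least $m/2$. Imposing $Ta\perp\mathcal P_k$ gives $\mathcal N^-(C\tau)\ge m/2-D$. ∎

### A.4 Proof of Theorem 4

**Upper bound.** After reorientation, we approximate $T$ within $O(\sqrt\tau)$ by an operator of rank $O(P(\tau))$.

*Step 1: selecting centers.* The radii of heavy balls have a positive lower bound. Choose heavy balls successively, each separated from its predecessors and with radius at most twice the infimum of the available radii. The process stops with a set $Z$ of at most $P(\tau)$ centers. For any heavy ball $B(\theta,r)$, the first chosen ball not separated from it has radius at most $2r$. Thus $\operatorname{dist}(\theta,Z)<6r$.

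Neurons located in $Z$ contribute rank at most $2|Z|$. For the others, put $t_i=\min(u_i,\operatorname{dist}(\theta_i,Z))$, and let $r_i$ be dyadic with $r_i/2<t_i\le r_i$. The ball $B(\theta_i,t_i/6)$ is not heavy. Covering by sets of diameter $r/12$ gives, for all $\theta$, all dyadic $r$ and all $A\ge1$,
$$\sum\{\mu_iE(\theta_i,r_i):r_i=r,\ \theta_i\in B(\theta,Ar)\}\lesssim A^d\tau.\tag{7}$$

Fix one representative in $\mathbb R^{d+1}$ of each point of $Z$. An *$r$-cluster* is a nonempty intersection of $Z$ with a dyadic cube of side $r\le1$. Clusters are nested or disjoint, so there are at most $2|Z|$ distinct ones. For each cluster $S$, fix $\zeta_S\in S$, and let $r_S$ be the largest $r$ for which $S$ is an $r$-cluster.

Call neuron $i$ *near* if $t_i<c_0u_i$, and *far* otherwise. Assign a near neuron to the $r_i$-cluster $S$ containing a nearest point of $Z$. For a small constant $c_0$,
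$$r_i\le r_S,\qquad\rho(\theta_i,\zeta_S)\le Cr_i\le u_i/4.$$
Orient the centers $\zeta_S$ and the far neurons outward. Align each near neuron with its center.

*Step 2: decomposing the activation.* Choose $\phi\in C_c^\infty(-1,1)$ with integral one and vanishing moments of orders $1,\dots,N+k$. Put $\sigma_\epsilon=\sigma*\epsilon^{-1}\phi(\cdot/\epsilon)$. Then $\psi=\sigma_{1/2}-\sigma_1$ is smooth and compactly supported, with $N$ vanishing moments. For $0<u\le1$, telescoping gives
$$\sigma(t)=\sum_{r\le u,\ r\text{ dyadic}}(ur)^k\psi_r\Big(\frac t{ur}\Big)\qquad(t\le Cu^2).\tag{8}$$
Here $\psi_r=\psi$, except at the largest scale. There $\psi_r$ equals $\sigma_{1/2}$ on $(-\infty,2C]$, and we extend it to the right with compact support and $N$ vanishing moments.

By (1), the terms used below vanish on $\Omega$ outside $|x-z|\le Cu$. We may therefore insert a fixed cutoff in $y'$ without changing them on $\Omega$.

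For a far neuron, apply (8) with $u=u_i$. The term at scale $r=2^sr_i$ has $s\le C$. It is $2^{-|s|/2}E(\theta_i,r_i)^{1/2}$ times a packet at $(\theta_i,r)$. We approximate far neurons by zero.

For a near neuron assigned to $S$, use $u=u(\zeta_S)$. In the coordinates at $(\zeta_S,r)$, with $r=2^sr_i$, we have $\ell_i/(ur)=y_1+\pi(y)$. By Lemma 1(c), $\pi$ is affine with coefficients $O(2^{-s})$. Also $1+\partial_1\pi\ge\frac12$. Replace the term $\psi_r(y_1+\pi)$ in (8) by
$$\sum_{q=0}^{L}\frac{\psi_r^{(q)}(y_1)\,\pi^q}{q!},\qquad L=\begin{cases}k,&r\le r_S,\\ k+d,&r>r_S.\end{cases}$$
The resulting series converges in $L^2(\Omega)$, since its terms have norm $O(r^{1/2})$ as $r\to0$. Its sum has the form $\sum_{q\le k+d}F_{S,q}\,(\ell_i-\ell_{\zeta_S})^q$, with $F_{S,q}$ independent of $i$. All these approximations together therefore span $O(|Z|)$ dimensions.

*Step 3: summing the errors.* Each Taylor term, and $\psi_r(y_1+\pi)$ itself, has $N$ vanishing moments in $y_1$. After division by $E(\theta_i,r_i)^{1/2}$, the error at scale $r=2^sr_i$ has one of the following forms.

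1. If $s\le0$, it is $2^{s/2}$ times the sum of a packet at $(\theta_i,r)$ and a packet at $(\zeta_S,r)$. This uses the bound $O(2^{-sk})$ for the Taylor polynomial.
2. If $s>0$ and $r\le r_S$, Taylor's theorem shows that it is $2^{s(k+1/2)}2^{-s(k+1)}=2^{-s/2}$ times a packet at $(\zeta_S,r)$.
3. If $r>r_S$, it is similarly $2^{-s/2-sd}$ times a packet at $(\zeta_S,r)$.

Fix $s$ and apply Lemma 3 to each family, with $w_i$ equal to $\mu_i$ times the squared amplitude. We claim that $W\lesssim2^{-|s|}\tau$.

For far neurons and in case 1, the neurons counted for a given ball lie in a ball of radius $O(r_i)$, and (7) applies. In case 3, use (7) with $A\asymp2^s$. In case 2, the set $S$ is an $r$-cluster because $r_i\le r\le r_S$. Only $O(1)$ such clusters meet a ball of radius $r$. The neurons in question lie within $O(r_i)$ of their centers, so (7) applies again.

The error operator thus has norm $O(\sqrt\tau\sum_s2^{-|s|/2})=O(\sqrt\tau)$. Restoring the orientations gives $\mathcal N^+(C\tau)\le CP(\tau)+D$.

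**Lower bound.** Take $P=P(\tau)$ separated heavy balls $B_l=B(\zeta_l,r_l)$. We may assume that $P$ exceeds a large constant. Put $\bar\mu_l=\tau/E(\zeta_l,r_l)\le\mu(B_l)$. We first treat a layer consisting of one neuron $\theta_l\in B_l$ of mass $\bar\mu_l$ for each $l$.

*Step 1: forming groups.* Call a set of $D+1$ neurons *tight* if its diameter is at most $c_1u_l$ for each member $l$, where $c_1$ is a small constant. Repeatedly remove a tight set of least diameter. When none remains, regard each remaining neuron as a group by itself. This produces $J\ge P/(D+1)$ groups.

In each group, orient one member $\theta$ outward and align the others with it. For a tight group, choose a nonzero relation $\sum a_l\ell_l^k=0$. For a singleton, take any $a_l\ne0$. Put $f=\sum a_l\sigma(\ell_l)$. Lemma 4 at $(\theta_l,r_l)$ gives $|a_l|\lesssim E(\theta_l,r_l)^{-1/2}\|f\|$. We may therefore normalize so that
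$$\|f\|_{L^2(\Omega)}=1,\qquad\sum_l a_l^2/\bar\mu_l\lesssim1/\tau.\tag{9}$$

*Step 2: finding a packet.* We claim that $\int_\Omega fg\ge c$ for some packet $g$ at $(\theta_l,r)$, with $l$ in the group. For a tight group, $r$ is at most its diameter. For a singleton, $r=u_l$.

Consider a tight group. For two members, put $Q=\ell_i-\ell_l$ and $\rho_{il}=\rho(\theta_i,\theta_l)$. Lemma 1(c) and $|z_i-z|\lesssim u$ give
$$|Q(z)|+u|\nabla Q|\gtrsim u\rho_{il},\qquad|\nabla Q|\le\rho_{il}.$$
Since $\nabla Q$ is orthogonal to $\omega_i+\omega_l$, we have $|(\nabla Q)^\perp|\ge|\nabla Q|/2$. Hence $\sup|Q|\gtrsim u\rho_{il}$ on the disc $\{\ell=0,\ |x-z|\le cu/2\}$, with $c$ from Lemma 1(a).

An affine function is smaller in modulus than $\varepsilon$ times its supremum on only an $O(\varepsilon)$ fraction of a disc. There is therefore a Euclidean ball $U$ of radius $c_2u\le cu/2$, centered in this disc, on which $|\ell_i-\ell_l|\ge c_2u\rho_{il}$ for every pair. The constant $c_2$ is independent of $c_1$.

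Number the group so that $\ell_1>\dots>\ell_{D+1}$ on $U$. With $F_l=\sum_{i\le l}a_i\ell_i^k$, summation by parts gives
$$f=\sum_{l=1}^DF_l\,\big(\mathbf 1_{\{\ell_l>0\}}-\mathbf 1_{\{\ell_{l+1}>0\}}\big).$$
Choose a term of norm at least $1/D$, and use the coordinates at $(\theta_l,r)$ with $r=\rho_{l,l+1}$. By (1) and Lemma 1(c), this term is supported within $\Omega$ in $|y|\le C$.

On the set $\{x\in U:0<\ell_l<c_2ur\}$ we have $f=F_l$. Moreover, $|\ell_l-\ell|\lesssim c_1u^2$ on $U$. For small $c_1$, this set therefore lies in $\Omega$ and contains a $y$-ball of fixed radius within $|y|\le C$.

Let $\tilde f(y)=(u_l^dr)^{1/2}(f\mathbf 1_\Omega)(x)$, which has norm one. By equivalence of norms on $\mathcal P_k$, its restriction to this $y$-ball is a polynomial with norm of order one. For a singleton, the same conclusion follows from Lemma 1(a) and (2).

Multiply $\tilde f$ by a nonnegative bump on this ball. The result $G_0$ lies in a bounded subset of $C_c^\infty$ and satisfies $\int G_0\tilde f\ge c$. Choose $\beta_0,\dots,\beta_{N-1}\in C_c^\infty(\mathbb R)$ dual to $1,t,\dots,t^{N-1}$, and subtract from $G_0$ the function
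$$\sum_{q<N}A^{-q-1}\beta_q(y_1/A)\int G_0(t,y')\,t^q\,dt.$$
This removes the moments, and the correction has norm $O(A^{-1/2})$. A large constant $A$ proves the claim.

*Step 3: counting singular values.* The $J$ packets satisfy Lemma 3 with unit weights and $W=O(1)$. Otherwise, $D+1$ of their centers, with scales in some interval $(r/2,r]$, would have diameter less than $c_1r/2$. These centers would form a tight set, since $u>r/2$ at each of them. They cannot all be singletons. But then their set was available, and had smaller diameter, when the first of their groups was removed. This is a contradiction.

Let $F$ and $G$ be the operators whose columns are the $J$ functions $f$ and $g|_\Omega$. Then
$$\operatorname{tr}G^*F\ge cJ,\qquad\|G\|\le C,\qquad\operatorname{tr}F^*F=J.$$
The singular values of $F$ thus have sum at least $cJ$ and sum of squares $J$. By Cauchy–Schwarz, at least $cJ$ of them exceed a positive constant. The groups are disjoint, so (9) shows that $F$ is the network operator composed with a matrix of norm $O(\tau^{-1/2})$. Restoring orientations loses at most $D$ eigenvalues. Hence this layer has at least $cP$ eigenvalues above $c\tau$.

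*Step 4: averaging.* Return to the given layer. Delete the neurons outside the balls, and reduce the masses in $B_l$ proportionally to total $\bar\mu_l$. The resulting operator $T'$ satisfies $T'T'^*\preceq TT^*$.

Choose one neuron from each ball with probability proportional to its mass, and give it mass $\bar\mu_l$. If $T''$ is the resulting random operator, then $T'T'^*=\mathbb E\,T''T''^*$. The function
$$H\mapsto\operatorname{tr}\min(H,\tau)=\min_{0\preceq\Pi\preceq I}\big(\operatorname{tr}H(I-\Pi)+\tau\operatorname{tr}\Pi\big)$$
is concave. Step 3 therefore gives $\operatorname{tr}\min(T'T'^*,\tau)\ge c\tau P$.

Take an $\varepsilon r_l$-net of size $O(\varepsilon^{-d})$ in each $B_l$. Let $V$ be spanned by $\mathcal P_k$ and the spaces $\mathcal P_k\mathbf 1_{\{\ell>0\}}$ at the net points. Then $\dim V\lesssim\varepsilon^{-d}P$. By (2), the eigenvalues of $T'T'^*$ with index above $\dim V$ sum to $O(\varepsilon\tau P)$. For every $t>0$, it follows that
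$$c\tau P\le\tau\mathcal N^+(t)+C\varepsilon^{-d}Pt+C\varepsilon\tau P.$$
Choose $\varepsilon$ small, and then $t/\tau$ small. This gives $\mathcal N^+(c\tau)\ge cP(\tau)$. ∎

### A.5 Proof of Theorem 1

We begin with two consequences of Theorem 4 for unit masses. Among $P$ separated heavy balls, the masses sum to at most $n$, and the $d$-th powers of the radii sum to $O(1)$. Some ball therefore has mass $O(n/P)$ and radius $O(P^{-1/d})$, so $\tau\lesssim nP^{-\alpha}$. Together with $\operatorname{tr}M\lesssim n$, this gives
$$\lambda_j\lesssim nj^{-\alpha}\qquad(1\le j\le n).\tag{10}$$

Next, for each dyadic $J$, fix $2J$ separated balls in $\{u\ge\frac12\}$ with radius $cJ^{-1/d}$. Suppose that, for every dyadic $J\le cn$, at least $J$ of these balls contain $\gtrsim n/J$ neurons each. Theorem 4 then gives
$$\lambda_j\gtrsim nj^{-\alpha}\qquad(j\le c'n).\tag{11}$$

Each formula in Theorems 1 and 2 has the form $nj^{-\alpha}\Theta(m/n)$, where $m=n+1-j$ and $\Theta(s)\asymp1$ for $s$ bounded below. Given (10) and (11), it remains to prove
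$$\lambda_{n+1-m}\gtrsim n^{1-\alpha}\Theta(m/n)\quad(m\le n),\qquad \lambda_{n+1-m}\lesssim n^{1-\alpha}\Theta(m/n)\quad(m\le cn).\tag{12}$$

The grid satisfies the hypothesis of (11). If $d\ge2$, its points are $h$-separated and have $u_i\ge\sqrt h$. For small $h$, each has $D$ neighbors with the same bias within distance $Ch$. Thus $\delta_{i,1}\asymp\delta_{i,D}\asymp h$, and
$$\underline E_i\asymp\overline E_i\asymp h^{2k+1}(1-|b_i|)^{k+d/2}.$$
The $m$-th smallest value of $1-|b_i|$ has order $h+m/n$. Theorem 3 now gives (12).

If $d=1$, then $\delta_{i,1}\asymp\delta_{i,D}\asymp h/u_i$. Both energies have order $h^{2k+1}$, and (12) holds with $\Theta=1$. ∎

### A.6 Proof of Theorem 2

For $d\ge2$ take $\gamma=k+\frac54$. For $d=k=1$ recall that $\gamma=2$. In both cases $\gamma>2k+1-\gamma$.

We have $\mathbb P(u_i\le v)\asymp v^2$ for $v\le1$. A ball $B(\theta,r)$ with $r\le u(\theta)$ has probability of order $u(\theta)r^d$. Define
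$$h(u)=\min\big(u,(nu)^{-1/d}\big),$$
$$\Lambda(u)=u^{d+2k}h(u)^{2k+1}=\min\big(u^{d+4k+1},\,n^{1-\alpha}u^{\alpha(d-1)}\big).$$
For $0<s\le1$, put $\tau(s)=\Lambda(\sqrt s)$ if $d\ge2$, and $\tau(s)=n^{-3}s^2$ if $d=k=1$. This is the quantity $n^{1-\alpha}\Theta(s)$ in (12). It is increasing, and $\tau(s)\lesssim\tau(s/2)$.

*Step 1: expectations.* Condition on $\theta_i$ and put $V_q=\delta_{i,q}/h(u_i)$. Since $nu_ih(u_i)^d\le1$, union bounds give, for $x,y<1$,
$$\mathbb P(V_1\le x)\lesssim x^d,\qquad\mathbb P(V_1\le x,\ V_2\le y)\lesssim x^dy^d.$$
These bounds extend to all $x,y>0$, because $V_1\le V_2$. Split into $V_2\ge1$ and dyadic ranges of $V_2<1$. The resulting geometric series converges because $\gamma>2k+1-\gamma$, and gives
$$\mathbb P(\underline E_i\le\tau\mid\theta_i)\lesssim\min\big(1,(\tau/\Lambda(u_i))^{d/\gamma}\big).$$

If $d\ge2$ and $u\ge\sqrt s$, then $\tau(s)/\Lambda(u)\le(\sqrt s/u)^{\alpha(d-1)}$. Moreover,
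$$\frac{\alpha d(d-1)}\gamma\ge\frac{2k+3}{k+5/4}>2.$$
Integration over $u_i$ gives $\mathbb E\underline Y(\tau(s))\lesssim ns$. If $d=k=1$, then $\Lambda(u)=n^{-3}\min(1,nu^2)^3$, and integration gives
$$\mathbb E\underline Y(\tau(s))\lesssim ns+\int_0^1\min(1,sx^{-3/2})\,dx\lesssim ns+s^{2/3}.$$
In both cases, for $1\le m\le n$ and $0<\varepsilon\le1$,
$$\mathbb E\underline Y(\tau(\varepsilon m/n))\lesssim\varepsilon^{2/3}m.\tag{13}$$

For $n$ larger than a constant, we also have
$$\mathbb E\overline Y(C\tau(s))\gtrsim ns.\tag{14}$$
For $d\ge2$, the event $\delta_{i,D}\le h(u_i)$ has conditional probability at least $c$. Indeed, it is certain if $h(u_i)=u_i$, and otherwise $B(\theta_i,h(u_i))$ has probability of order $1/n$. Restricting to $u_i\le\sqrt s$ proves (14). For $d=k=1$, restrict to $u_i\ge\frac12$. With conditional probability $\gtrsim s$, one other neuron lies within $s/n$ of $\theta_i$ and another at distance between $1/n$ and $2/n$. This proves (14) in that case.

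*Step 2: variances.* Let $Y$ be $\underline Y(\tau)$ or $\overline Y(\tau)$, and let $Y_l$ be the same count after deleting neuron $l$. Deletion cannot decrease any energy, and it affects index $i$ only if $l\in S_i$. The bounded overlap proved in A.3 gives
$$0\le Y-Y_l\le C,\qquad\sum_l(Y-Y_l)\le(D+1)Y.$$
The Efron–Stein inequality [2, Theorem 3.1] states that $\operatorname{Var}Y\le\sum_l\mathbb E(Y-Y_l)^2$ whenever $Y_l$ does not depend on the $l$-th variable. Hence $\operatorname{Var}Y\lesssim\mathbb EY$.

*Step 3: all indices together.* Fix a small $\varepsilon$. By (13), (14) and Chebyshev's inequality,
$$\mathbb P\big(\underline Y(\tau(\varepsilon m/n))\ge m\big)\lesssim\varepsilon^{2/3}/m\qquad(m\le n),$$
$$\mathbb P\big(\overline Y(C\tau(m/(\varepsilon n)))<cm/\varepsilon\big)\lesssim\varepsilon/m\qquad(m\le\varepsilon n).$$
Sum over dyadic $m$. Outside an event of probability $O(\varepsilon^{2/3})$, Theorem 3 gives (12) for dyadic $m$, with constants depending on $\varepsilon$. Monotonicity extends it to the other indices.

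Finally, consider the $2J$ balls used for (11). Each has expected occupancy of order $n/J$. By Chebyshev's inequality, it contains less than half that number with probability $O(J/n)$. By Markov's inequality, the probability that this happens for more than $J$ balls is also $O(J/n)$. Summing over dyadic $J\le\varepsilon n$ proves (11) outside an event of probability $O(\varepsilon)$.

Choose $\varepsilon$ so that the total failure probability is at most $1-p$. Estimates (10)–(12) give the eigenvalue formulas, and taking $j=1$ and $j=n$ gives the condition numbers. ∎
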